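\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\def\limd{\xrightarrow[n\to\infty]{d}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{thmalpha}{Theorem}
\renewcommand{\thethmalpha}{\Alph{thmalpha}}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\allowdisplaybreaks

\begin{document}

\title{\bf Limit laws for the maximum norm of random points\\ in isotropic convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
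\maketitle

\begin{abstract}
\small
Let $X_n$ be uniformly distributed in an arbitrary isotropic convex body in $\R^n$. For centering constants $b_n\to\infty$, all limit distributions of $\|X_n\|_\infty-b_n$ are determined. They have the form $\exp(-\Psi(e^{-x}))$ with $\Psi$ convex, and each of them already arises for products of truncated regular simplices and a cube. The Gumbel law of the regular simplex is the most dispersed among them. In particular, $\Var\|X_n\|_\infty\le\pi^2/6+o(1)$ whenever $\E\|X_n\|_\infty\to\infty$. The results extend to isotropic log-concave vectors, and for symmetric bodies the crosspolytope takes over the role of the simplex. The proofs use the recently established Kannan--Lov\'asz--Simonovits inequality.
\end{abstract}

\section{Introduction and main results}

A guiding principle of high-dimensional probability is that convexity can often replace independence. Its best known instance is Klartag's central limit theorem \cite{K2007}: most one-dimensional marginals of a random point in a high-dimensional isotropic convex body are nearly Gaussian. Here a random vector is called isotropic if it has mean zero and identity covariance, and a body is called isotropic if its uniform distribution is. Classical probability has a second family of limit theorems, the Fisher--Tippett--Gnedenko theory of maxima (see, e.g., \cite{G1987,LLR1983}), and it is natural to ask what becomes of it for convex bodies.

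Limit theorems for the maximum norm are known for special bodies that can be built from independent random variables. Kabluchko, Prochno, and Th\"ale \cite{KPT2019} obtained Gumbel limits for $\ell_p^n$-balls. Using the classical theory of the maximal spacing, Baci, Kabluchko, Prochno, Sonnleitner, and Th\"ale \cite{BKPST} showed that a uniform random point $Z_n$ in the centered simplex $\operatorname{conv}\{e_1,\dots,e_n\}-\frac1n(e_1+\dots+e_n)$ satisfies
\begin{equation}\label{eq:simplex}
n\|Z_n\|_\infty-(\log n-1)\limd G,
\end{equation}
where $\Pro[G\le x]=\exp(-e^{-x})$. Up to a factor $1+O(1/n)$, the vector $nZ_n$ is isotropic in its hyperplane.

For general isotropic log-concave vectors, Lata{\l}a \cite{L2011} proved tail bounds for the order statistics, and Lata{\l}a and Strzelecka \cite{LS2020} determined the expected maximum norm up to universal factors. The Kannan--Lov\'asz--Simonovits (KLS) conjecture was recently proved by Bizeul, Klartag, and Lehec \cite{BKL2026}, building on a criterion of Song and Zhang (see also \cite{BK2026}). It implies that the maximum norm always has fluctuations of order at most one, but it does not identify their law.

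In this work, we determine which laws occur as the maximum norm grows. Denote by $\cC$ the class of convex, non-decreasing, left-continuous functions $\Psi:(0,\infty)\to[0,\infty]$ with $\Psi(0+)=0$ that do not vanish identically. Each $\Psi\in\cC$ defines a distribution function
\[
F_\Psi(x):=\exp\big(-\Psi(e^{-x})\big),\qquad x\in\R.
\]
In the language of reliability theory, these are the laws of the random variables $M$ for which $e^{-M}$ has an increasing failure rate. Linear functions $\Psi$ give the translates of the Gumbel law. The main result reads as follows.

\begin{thmalpha}\label{thm:main}
Let $b_n\to\infty$ and assume that $ne^{-1-b_n}\to\kappa\in[0,\infty]$. For a distribution function $F$ the following are equivalent.
\begin{enumerate}
\item[(i)] There are isotropic log-concave vectors $X_n$ in $\R^n$ such that $\|X_n\|_\infty-b_n$ converges in distribution to $F$.
\item[(ii)] The same holds with $X_n$ uniformly distributed in isotropic convex bodies.
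\item[(iii)] $F=F_\Psi$ for some $\Psi\in\cC$ with $\Psi(u)\le\kappa u$ for all $u>0$.
\end{enumerate}
\end{thmalpha}

No symmetry or product structure is assumed, and the limit $\kappa$ always exists along a subsequence. For the centering in \eqref{eq:simplex} we have $\kappa=1$, so the simplex attains the largest admissible function $\Psi(u)=u$.

Chen and Klartag \cite{CK2026} proved that the regular simplex maximizes $\Var\|X\|_2^2$ among isotropic convex bodies. We obtain an asymptotic counterpart for the maximum norm, together with a criterion for Gumbel fluctuations.

\begin{cor}\label{cor:variance}
Every limit law in Theorem \ref{thm:main} is the law of $T(G)$ for a non-decreasing $1$-Lipschitz function $T$. Moreover, if $X_n$ are isotropic and log-concave with $\E\|X_n\|_\infty\to\infty$, then
\[
\limsup_{n\to\infty}\Var\|X_n\|_\infty\le\frac{\pi^2}{6},
\]
and the variances converge to $\pi^2/6$ if and only if $\|X_n\|_\infty-\E\|X_n\|_\infty$ converges in distribution to $G-\E G$. The bound is attained by regular simplices.
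\end{cor}

The core of Theorem \ref{thm:main} is the convexity of $\Psi$, which we prove in greater generality.

\begin{thmalpha}\label{thm:convex}
Let $\Lambda\ge1$ and let $Y^{(n)}$, $n\in\N$, be centered log-concave vectors of arbitrary finite dimensions with
\[
\|\Cov Y^{(n)}\|_{\rm op}\le\Lambda\qquad\text{and}\qquad \Pro\big[Y^{(n)}_j\ge s\big]\le\Lambda e^{-s}\quad\text{for all $n$, $j$ and $s\ge0$}.
\]
If $b_n\to\infty$ and $\max_jY^{(n)}_j-b_n$ converges in distribution to $F$, then $F=F_\Psi$ for some $\Psi\in\cC$.
\end{thmalpha}

The bound on $\Psi$ comes from the following comparison, which is in the spirit of \v{S}id\'ak's Gaussian inequality \cite{S1967}.

\begin{thmalpha}\label{thm:sidak}
There is a sequence $\varepsilon_n\to0$ such that, for every isotropic log-concave vector $X$ in $\R^n$ and every $t\in\R$,
\[
\Pro[\|X\|_\infty\le t]\ge\exp(-ne^{-1-t})-\varepsilon_n.
\]
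\end{thmalpha}

Let us briefly comment on Theorem \ref{thm:convex}. Pr\'ekopa's theorem shows at once that $\log F$ is concave in $x$. That condition also appears in Mejzler's description of the limit laws for maxima of independent, not identically distributed variables (see \cite{G1987}). Concavity in $e^{-x}$ is much stronger. For example, it forces a doubly exponential lower tail.

The usual Poisson approximation of the large coordinates is not available. They may come in clusters, and they may interact. For instance, conditioning $x=nZ_n$ on the convex constraint that $x_i+x_j\le2\log n$ for all $i\ne j$ allows one coordinate above $\log n$, but never two. Our proof has three parts.
\begin{enumerate}
\item The large coordinates split into clusters of bounded size, and different clusters are independent on the scale of large deviations.
\item We reveal, with noise, which clusters are large. By the KLS inequality this hardly changes the law of the maximum, but it leaves a log-concave problem of bounded dimension.
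\item By the first part, the limit of this problem remains log-concave after a nearly exponential change of variables. The Pr\'ekopa--Leindler inequality can then be applied in the variable $e^{-x}$.
\end{enumerate}
Decomposing a log-concave measure by a noisy observation is the idea behind Eldan's stochastic localization \cite{E2013}. For Gaussian noise, the relation between Poincar\'e inequalities and the information in such an observation was studied by Klartag and Ordentlich \cite{KO2025}. Nonlinear changes of variables in inequalities of Pr\'ekopa--Leindler type are classical, see for instance Ball \cite{B1988}.

\medskip

Section \ref{sec:prelim} contains notation and background material. In Section \ref{sec:proofs} we prove Theorems \ref{thm:convex}, \ref{thm:sidak}, and \ref{thm:main}, in this order. Section \ref{sec:comparison} treats symmetric bodies and discusses other normalizations.

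\section{Preliminaries}\label{sec:prelim}

\subsection{General notation}

We write $|\cdot|$ for the Euclidean norm and for the cardinality of a set, and $x_+=\max\{x,0\}$. The letters $C,c$ denote positive constants that may change from line to line. They may depend on $\Lambda$ and on parameters that have been fixed, but never on $n$. Throughout, $E$ is a standard exponential random variable. For $y_0,y_1\in\R$ we define $\bar y$ by
\begin{equation}\label{eq:mean}
e^{-\bar y}=\tfrac12(e^{-y_0}+e^{-y_1}).
\end{equation}

\subsection{Log-concavity and concentration}

A Radon measure $\sigma$ on an open convex set is log-concave if
\[
\sigma((1-\tau)A+\tau B)\ge\sigma(A)^{1-\tau}\sigma(B)^\tau
\]
for all compact $A,B$ and $\tau\in(0,1)$. By Borell's theorem \cite{B1975}, a non-zero measure has this property if and only if it has a log-concave density on the affine hull of its support. The property is preserved by vague limits, by multiplication with log-concave functions and, for finite measures, by affine maps. If $Y$ is log-concave and $h$ is concave, then $s\mapsto\Pro[h(Y)\ge s]$ is log-concave. The density of a real log-concave variable is bounded by the reciprocal of its standard deviation. We refer to \cite{BGVV} for these facts, for Pr\'ekopa's theorem on marginals, and for the Pr\'ekopa--Leindler inequality.

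\begin{lemma}[\textbf{KLS inequality {\cite[Theorem 1.1 and (6)]{BKL2026}}}]\label{lem:kls}
There is a universal constant $C$ such that, for every log-concave vector $Y$ and every locally Lipschitz function $f$ with $\E f(Y)^2<\infty$,
\[
\Var f(Y)\le C\,\|\Cov Y\|_{\rm op}\,\E|\nabla f(Y)|^2.
\]
\end{lemma}

Let $Y$ be centered and log-concave with $\|\Cov Y\|_{\rm op}\le\Lambda$, and let $f$ be $1$-Lipschitz. By a theorem of Gromov and Milman \cite{GM1983}, Lemma \ref{lem:kls} implies
\begin{equation}\label{eq:conc}
\Pro[|f(Y)-\E f(Y)|\ge s]\le Ce^{-cs},\qquad s\ge0.
\end{equation}
Integrating this bound, we get for every event $A$ of positive probability that
\begin{equation}\label{eq:cond}
\E\big[(f(Y)-\E f(Y))^2\,\big|\,A\big]^{1/2}\le C\log(e/\Pro[A]).
\end{equation}
In particular, for every set $B$ of indices,
\begin{equation}\label{eq:second}
\Big(\sum_{j\in B}\E[Y_j^2\,|\,A]\Big)^{1/2}\le\sqrt{\Lambda|B|}+C\log(e/\Pro[A]).
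\end{equation}

We also need the asymptotically sharp tail bound in dimension one. Exact bounds for each threshold are given in \cite{GZ2026,P2026}. We include a short proof, whose first part uses the crossing technique of Barlow and Marshall \cite{BM1964}.

\begin{lemma}\label{lem:tail}
Uniformly over log-concave $\xi$ with mean $0$ and variance $1$, we have, as $t\to\infty$,
\[
\Pro[|\xi|\ge t]\le(1+o(1))e^{-1-t}.
\]
If $\xi$ is symmetric, then $\Pro[|\xi|\ge t]\le(1+o(1))e^{-\sqrt2t}$.
\end{lemma}

\begin{proof}
The function $H(s)=-\log\Pro[\xi\ge s]$ is convex. We may assume that $L=H(t)$ is finite, and $L\ge2\log t$ by Chebyshev's inequality. Choose $\beta>0$ such that $\zeta=t-\beta(L-E)_+$ has the same mean as $\min\{\xi,t\}$, and put $a=t-\beta L$.

The difference $H(s)-(s-a)_+/\beta$ is non-negative for $s\le a$, convex on $[a,t]$, and zero at $t$. So the tail function of $\min\{\xi,t\}$ lies first below and then above that of $\zeta$. As the means agree, $\Var\zeta\le\Var\min\{\xi,t\}\le1$. Also $\E\zeta\le0$. Explicitly,
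\[
\beta^2(1-2Le^{-L}-e^{-2L})\le1\qquad\text{and}\qquad t\le\beta(L-1+e^{-L}),
\]
whence $L\ge t+1-o(1)$. The same applies to $-\xi$.

Now write the smaller of $\Pro[\xi\ge t]$ and $\Pro[\xi\le-t]$, if it is positive, as $\frac12e^{-L}$. Let $m\in[-1,1]$ be the median and $t'=t-|m|$. By log-concavity, $\Pro[\pm(\xi-m)\ge s]\ge\frac12e^{-Ls/t'}$ for $0\le s\le t'$. Let $\zeta$ be symmetric, with $|\zeta|$ distributed as $\min\{E,L\}$, and coupled monotonically with $\xi$. Then $(\xi-m)\zeta\ge t'\zeta^2/L$, while $\E(\xi-m)\zeta\le(\E\zeta^2)^{1/2}$. Since $\E\zeta^2=2-2(1+L)e^{-L}$, we obtain $L\ge\sqrt2\,t'-o(1)$. Both claims follow, because $m=0$ in the symmetric case.
\end{proof}

Consequently, every real log-concave variable $\xi$ satisfies
\begin{equation}\label{eq:psi1}
\Pro\big[|\xi|>s(\E\xi^2)^{1/2}\big]\le Ce^{-s},\qquad s\ge0.
\end{equation}

\section{The proofs}\label{sec:proofs}

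The first three subsections are devoted to Theorem \ref{thm:convex}. We begin with the finite-dimensional inequality to which it will be reduced.

\subsection{An inequality of Pr\'ekopa--Leindler type}

For $R\ge1$ define
\[
\chi(x):=1-\exp\big(-(x+R)_+^2/R\big),\qquad x\in\R.
\]
This is a shifted Rayleigh distribution function, so both $\chi$ and $1-\chi$ are log-concave. Moreover,
\begin{equation}\label{eq:chi}
\chi\ge1-e^{-R/4}\ \text{ on }[-R/2,\infty)\qquad\text{and}\qquad\frac{(\chi')^2}{\chi(1-\chi)}\le\frac4R\ \text{ on }(-R,\infty).
\end{equation}
Indeed, the last quotient equals $\frac4R\cdot\frac{w}{e^w-1}$ with $w=(x+R)^2/R$.

\begin{proposition}\label{prop:PL}
For every $\delta>0$ there is $R_0$ such that the following holds for all $R\ge R_0$. Let $z$ be a point and $\cG$ an affine subspace of $\R^{d_1}\times\dots\times\R^{d_m}$. Let $\rho$ be a probability measure on $(-R,\infty)^m\times\cG$ with density
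\begin{equation}\label{eq:density}
\exp\Big(-W(x,g)-\frac{|g-z|^2}{2R}\Big)\prod_{k=1}^m\chi(x_k)e^{-x_k},
\end{equation}
where $W$ takes values in $\R\cup\{\infty\}$, is convex, and is non-decreasing in each $x_k$. Let $\psi_k:\R^{d_k}\to[0,R/4]$ be $1$-Lipschitz and put $M^*(x,g)=\max_k(x_k+\psi_k(g_k))$. Then, for all $y_0,y_1\ge0$,
\[
\rho(M^*\le\bar y+\delta)^2\ge\rho(M^*\le y_0)\,\rho(M^*\le y_1).
\]
\end{proposition}

\begin{proof}
The function $q(x)=\chi(x)e^{-x}$ is log-concave. Since $(\log\chi)'(x)\le2/(x+R)$, it attains its maximum at a point $x^*\le-R+2$. Put
\[
\bar q(x)=q(\max\{x,x^*\})\qquad\text{and}\qquad\varphi(x)=\int_x^\infty\bar q(s)\,{\rm d}s .
\]
As $\bar q$ is positive and non-increasing, $\varphi$ and $\varphi^{-1}$ are convex and decreasing. For large $R$, \eqref{eq:chi} gives
\begin{equation}\label{eq:phi}
(1-e^{-R/4})e^{-x}\le\varphi(x)\le e^{-x},\qquad x\ge-R/2.
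\end{equation}

For $a\in(-R,\infty)^m$ and $g\in\cG$ let
\[
\Phi(a,g)=\int_{\{-R<x_k\le a_k\text{ for all }k\}}e^{-W(x,g)}\prod_{k=1}^mq(x_k)\,{\rm d}x.
\]
Substitute $u_k=\varphi(x_k)$. By its monotonicity, $W$ is a convex function of $(u,g)$. The factor $q(x_k)\,{\rm d}x_k$ becomes $(q/\bar q)(\varphi^{-1}(u_k))\,{\rm d}u_k$. This weight equals $1$ for $u_k\le\varphi(x^*)$. Beyond that point $\varphi^{-1}$ is affine, so there the weight is log-concave and non-increasing. Hence it is log-concave on its whole domain. By Pr\'ekopa's theorem, $\Phi$ is a log-concave function of $(\varphi(a_1),\dots,\varphi(a_m),g)$.

Take $g^0,g^1\in\cG$ with midpoint $\bar g$. For $i\in\{0,1\}$ and $k\le m$ set
\[
a_k^i=y_i-\psi_k(g_k^i),\qquad \bar a_k=\varphi^{-1}\Big(\frac{\varphi(a^0_k)+\varphi(a^1_k)}2\Big),\qquad a_k^*=\bar y+\delta-\psi_k(\bar g_k).
\]
All these numbers are at least $-R/4$, and $\Phi(\bar a,\bar g)^2\ge\Phi(a^0,g^0)\Phi(a^1,g^1)$. We now replace $\bar a$ by $a^*$, one coordinate at a time.

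If $|g_k^0-g_k^1|\le\delta$, then \eqref{eq:phi} yields, for large $R$,
\[
e^{-\bar a_k}\ge\varphi(\bar a_k)\ge(1-e^{-R/4})e^{-\bar y+\psi_k(\bar g_k)-\delta/2}\ge e^{-a_k^*}.
\]
So for such $k$ the replacement does not decrease $\Phi$.

There are at most $|g^0-g^1|^2/\delta^2$ other indices. For each of them we have $\int_{a_k^*}^\infty q\le e^{R/4}$ and, for large $R$, $\int_{-R}^{a_k^*}q\ge e^{R/2}/2$. Since $e^{-W}$ is non-increasing in $x_k$, the replacement divides $\Phi$ by at most $1+2e^{-R/4}$. Therefore
\[
\Phi(a^*,\bar g)\ge\exp\big(-2e^{-R/4}\delta^{-2}|g^0-g^1|^2\big)\sqrt{\Phi(a^0,g^0)\Phi(a^1,g^1)}.
\]

The Gaussian factor in \eqref{eq:density}, evaluated at $\bar g$, exceeds the geometric mean of its values at $g^0$ and $g^1$ by the factor $\exp(|g^0-g^1|^2/(8R))$. This compensates for the loss once $16Re^{-R/4}\le\delta^2$. The Pr\'ekopa--Leindler inequality on $\cG$ completes the proof.
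\end{proof}

\subsection{The clusters of large coordinates}

In this subsection we work under the assumptions of Theorem \ref{thm:convex} and suppose in addition that $F(y)>0$ for some $y<0$. We suppress $n$ and write
\[
Y=Y^{(n)},\qquad t=b_n,\qquad p_j=\Pro[Y_j\ge t].
\]
All statements are meant for $n$ sufficiently large, depending on the parameters involved. We first discard coordinates with very steep tails.

\begin{lemma}\label{lem:J}
For every $\varepsilon>0$ there are $\lambda>0$ and index sets $J=J_n$ such that $\sum_{j\notin J}p_j\le\varepsilon$, $\sum_{j\in J}p_j\le C$ and, for all $j\in J$ and $s\ge0$,
\begin{equation}\label{eq:slopes}
\Pro[Y_j\ge t-s]\le Ce^{\lambda s}p_j,\qquad\Pro[Y_j\ge t+s]\le e^{-s/2}p_j,\qquad p_j\ge ce^{-\lambda t}.
\end{equation}
\end{lemma}

\begin{proof}
There is $\eta>0$ such that the $1$-Lipschitz function $f(Y)=(\sum_j(Y_j-t+2\eta)_+^2)^{1/2}$ vanishes with probability at least $c$. Applying \eqref{eq:cond} to this event gives $\E f\le C$, and then $\E f^2\le C$ by \eqref{eq:conc}. Hence $\sum_j\Pro[Y_j\ge t-\eta]\le C$.

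Let $J$ consist of all $j$ with $p_j>0$ and $\Pro[Y_j\ge t-\eta]\le e^{\lambda\eta}p_j$. Then $\sum_{j\notin J}p_j\le Ce^{-\lambda\eta}$, which is at most $\varepsilon$ for large $\lambda$. The tail function of $Y_j$ is log-concave, which gives the first bound in \eqref{eq:slopes}. It is at least $1/2$ at $-\sqrt{2\Lambda}$ and at most $\Lambda e^{-t}$ at $t$, which gives the other two.
\end{proof}

Fix $\varepsilon$ and $J$. For $L\ge0$ put
\[
\cE_L=\{j\in J:Y_j\ge t-L\}\qquad\text{and}\qquad f_L=\Big(\sum_{j\in J}(Y_j-t+L)_+^2\Big)^{1/2}.
\]
By Lemma \ref{lem:J}, $\E f_L^2$ is bounded in $n$. By \eqref{eq:conc}, so are all moments of $f_L$ and of $|\cE_L|\le f_{L+1}^2$. In particular, for all fixed $k$ and $L$,
\begin{equation}\label{eq:factorial}
\sum_{S\subset J,\ |S|\le k}\Pro[S\subset\cE_L]\le\E(1+|\cE_L|)^k\le C.
\end{equation}

For $D\ge0$ and $i,j\in J$ we write $i\sim_Dj$ if
\[
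\Pro[Y_i\ge t-D,\ Y_j\ge t-D]\ge e^{-D}\max\{p_i,p_j\}.
\]
This relation is reflexive and symmetric, and $i\sim_Dj$ implies $i\sim_{D'}j$ for $D'\ge D$.

\begin{lemma}\label{lem:relation}
There is $m_0$ such that the following holds for every $D\ge0$.
\begin{enumerate}
\item[(a)] If $i\sim_Dj$, then $\E[(Y_j-t)^2\,|\,Y_i\ge t-D]$ and $\E[(Y_j-t)^2\,|\,Y_i\ge t]$ are bounded by a constant $C_D$.
\item[(b)] For each $i\in J$ there are at most $m_0$ indices $j$ with $i\sim_Dj$.
\item[(c)] There is $D'$ such that $i\sim_Dj$ and $j\sim_Dk$ imply $i\sim_{D'}k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $A=\{Y_i\ge t-D\}$. Then $e^{-D}p_j\le\Pro[A]\le Ce^{\lambda D}p_i$. Hence
\[
\Pro[Y_j\ge t-D\,|\,A]\ge c_D\qquad\text{and}\qquad\Pro[Y_j\ge t+s\,|\,A]\le e^{D-s/2}.
\]
So, conditionally on $A$, the log-concave variable $Y_j-t$ lies in a fixed bounded interval with probability at least $c_D/2$. This bounds its standard deviation, and then its mean. The second bound follows because $\Pro[Y_i\ge t\,|\,A]$ is bounded from below.

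(b) By (a), each such $j$ satisfies $\E[Y_j^2\,|\,Y_i\ge t]\ge t^2/4$ for large $n$. If there are $m$ of them, then \eqref{eq:second} and \eqref{eq:slopes} give $\sqrt m\,t/2\le\sqrt{\Lambda m}+Ct$, where $C$ does not depend on $D$.

(c) By (a) and Chebyshev's inequality there is $s=s(D)$ such that $\Pro[Y_i\ge t-s,\,Y_k\ge t-s]\ge p_j/2$. Moreover, $e^{-D}\max\{p_i,p_k\}\le\Pro[Y_j\ge t-D]\le Ce^{\lambda D}p_j$.
\end{proof}

The next lemma is the key step. It says that a large coordinate cannot be predicted from other large coordinates unless it is related to a single one of them. For a fixed $L$ and $S\subset J$ we write
\[
A_S=\{S\subset\cE_L\},\qquad p(S)=\Pro[A_S],
\]
and abbreviate $S\cup\{j\}$ to $Sj$. Conditionally on $A_S$, the vector $Y$ is log-concave.

\begin{lemma}\label{lem:key}
For every $L\ge0$ there is $D'$ such that the following holds with probability at least $9/10$. Whenever $S\subset\cE_L$, $j\in\cE_L$, and no $i\in S$ satisfies $i\sim_{D'}j$, we have
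\[
\E[Y_j^2\,|\,A_S]\le4\Lambda\qquad\text{and}\qquad p(Sj)\le e^{-t+\sqrt t}\,p(S).
\]
\end{lemma}

\begin{proof}
Put $r=t-L$ and $\cE=\cE_L$. Fix $k$ with $\Pro[|\cE|>k]\le1/50$, and work on the event $\{|\cE|\le k\}$. We shall repeatedly use the union bound in the following form: if the values of $p$ on a deterministic family of sets sum to $o(1)$, then with probability $1-o(1)$ no member of the family is contained in $\cE$.

\medskip\noindent\emph{Step 1: lower bounds.}
By \eqref{eq:factorial}, with probability $1-o(1)$,
\begin{equation}\label{eq:T1}
p(Sj)\ge p(S)p(\{j\})/t\qquad\text{whenever }Sj\subset\cE.
\end{equation}
Call $S$ \emph{admissible} if $|S|\le k$ and $p(S)\ge e^{-(\lambda+1)kt}$. By \eqref{eq:T1} and \eqref{eq:slopes}, all subsets of $\cE$ are admissible.

For admissible $S$ let
\[
\cA(S)=\{j\in J:\E[Y_j^2\,|\,A_S]>4\Lambda\}.
\]
Note that $\cA(\emptyset)=\emptyset$. Order the elements of $\cA(S)$ by decreasing conditional second moment. By \eqref{eq:second}, the $\ell$-th of these moments is at most $Ct^2/\ell$. Thus $|\cA(S)|\le Ct^2$. By \eqref{eq:psi1}, the $\ell$-th element $j$ satisfies $p(Sj)/p(S)\le Ce^{-c\sqrt\ell}$, and so
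\begin{equation}\label{eq:few}
\sum_{j\in\cA(S)}\min\Big\{\frac{p(Sj)}{p(S)},\theta\Big\}\le C\sqrt\theta,\qquad\theta>0.
\end{equation}
Taking $\theta=1/t$ and using \eqref{eq:factorial}, we see that with probability $1-o(1)$,
\begin{equation}\label{eq:T2}
p(Sj)\ge p(S)/t\qquad\text{whenever }Sj\subset\cE\text{ and }j\in\cA(S).
\end{equation}

\medskip\noindent\emph{Step 2: upper bounds.}
For admissible $S$, let $\cT(S)$ consist of
\begin{itemize}
\item the singletons $\{j\}$ with $j\in J\setminus\cA(S)$, and
\item the pairs $\{i,j\}\subset J\setminus\cA(S)$ for which $Si$ and $Sj$ are admissible, $j\in\cA(Si)$, and $i\in\cA(Sj)$.
\end{itemize}
Each index lies in at most $Ct^2$ members of $\cT(S)$. We claim that with probability $1-o(1)$,
\begin{equation}\label{eq:T3}
p(S\cup T)\le e^{C\log^2t}\,p(S)p(T)\qquad\text{whenever }T\in\cT(S)\text{ and }S\cup T\subset\cE.
\end{equation}

Write $Y_T=\min_{j\in T}Y_j$. For $T\in\cT(S)$, the log-concave function $s\mapsto\Pro[Y_T\ge s\,|\,A_S]$ is at least $1/2$ at $s=-4\sqrt\Lambda$. By \eqref{eq:psi1} it is at most $Ce^{-ct}$ at $s=r$. Hence, with $h=C\log t$ for a suitable $C$,
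\begin{equation}\label{eq:boost}
\Pro[Y_T\ge r-h\,|\,A_S]\ge t^6\,\Pro[A_T\,|\,A_S].
\end{equation}
Call $T\in\cT(S)$ \emph{exceptional} if $\Pro[A_T\,|\,A_S]>\Pro[Y_T\ge r-h-1]$.

Suppose that the numbers $\Pro[A_T\,|\,A_S]$, with $T$ exceptional, sum to at least $1/t$. Each is smaller than $1/t$, so there is a family $\mathcal B$ of exceptional sets for which the sum lies in $[1/t,2/t]$. The function
\[
f(Y)=\Big(\sum_{T\in\mathcal B}\min\{1,(Y_T-r+h+1)_+\}^2\Big)^{1/2}
\]
is $Ct$-Lipschitz. Since the members of $\mathcal B$ are exceptional, $\E f^2\le2/t$. As $S$ is admissible, \eqref{eq:cond} yields $\E[f^2\,|\,A_S]\le Ct^4$. But \eqref{eq:boost} gives $\E[f^2\,|\,A_S]\ge t^5$, a contradiction.

By \eqref{eq:factorial}, the sum of $p(S\cup T)$ over all admissible $S$ and all exceptional $T\in\cT(S)$ is therefore $O(1/t)$. Next, \eqref{eq:factorial} at level $L+1$ shows that, with probability $1-o(1)$, all singletons and pairs $T\subset\cE$ satisfy $\Pro[Y_T\ge r-1]\le t\,p(T)$. By log-concavity, they then satisfy $\Pro[Y_T\ge r-h-1]\le t^{h+1}p(T)$. This proves \eqref{eq:T3}.

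\medskip\noindent\emph{Step 3: reduction to pairs.}
Assume \eqref{eq:T1}, \eqref{eq:T2} and \eqref{eq:T3}, and write $a\lesssim b$ for $a\le e^{C\log^2t}b$. Recall that $p(\{j\})\lesssim e^{-t}$ for all $j$. Let $S\subset\cE$ and $j\in\cE\setminus S$. If $j\notin\cA(S)$, both conclusions of the lemma hold by \eqref{eq:T3}.

Suppose that $j\in\cA(S)$. Choose a minimal subset $S_0\subset S$ with $j\in\cA(S_0)$. It is not empty, so we can write $S_0=Ui$ with $i\notin U$. By minimality $j\notin\cA(U)$. Thus
\begin{equation}\label{eq:circuit}
p(Uij)\gtrsim p(Ui)\gtrsim p(U)p(\{i\})\qquad\text{and}\qquad p(Uj)\lesssim e^{-t}p(U).
\end{equation}
We must have $i\in\cA(Uj)$. Otherwise $p(Uij)\lesssim p(Uj)p(\{i\})\lesssim e^{-t}p(U)p(\{i\})$, contrary to \eqref{eq:circuit}. We must also have $i\notin\cA(U)$. Otherwise $p(Uj)\ge p(Uij)\gtrsim p(Ui)\gtrsim p(U)$, again contrary to \eqref{eq:circuit}. Hence $\{i,j\}\in\cT(U)$.

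If $U$ were non-empty, minimality would give $j\notin\cA(\{i\})$. Two applications of \eqref{eq:T3} would then yield
\[
p(Uij)\lesssim p(U)p(\{i,j\})\lesssim e^{-t}p(U)p(\{i\}),
\]
which is impossible. So $U=\emptyset$, and we have found $i\in S$ with $j\in\cA(\{i\})$ and $i\in\cA(\{j\})$.

Finally, by \eqref{eq:few} and \eqref{eq:factorial}, the probability that $\cE$ contains such a pair with $p(\{i,j\})<\theta\max\{p(\{i\}),p(\{j\})\}$ is at most $C\sqrt\theta$. Fix $\theta$ so that this is at most $1/50$. All remaining such pairs satisfy $i\sim_{D'}j$ with $D'=\max\{L,\log(1/\theta)\}$.
\end{proof}

\subsection{Proof of the convexity theorem}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Put $\Psi(u)=-\log F(-\log u)$. Apart from convexity, all properties defining $\cC$ hold because $F$ is a distribution function. As $\Psi$ is monotone, midpoint convexity suffices. With the notation \eqref{eq:mean}, we thus have to show that
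\begin{equation}\label{eq:goal}
F(\bar y)^2\ge F(y_0)F(y_1)\qquad\text{for }y_0\le y_1.
\end{equation}
We may assume $F(y_0)>0$. Approximating from the right, we may also assume that $y_0,y_1$ are continuity points of $F$ and that $F(y)>0$ for some $y<y_0$. After shifting $b_n$ we have $y_0=0$, so the previous subsection applies. We are free to pass to subsequences. Fix $\varepsilon,\delta>0$, take $J$ from Lemma \ref{lem:J}, and put $M=\max_jY_j-t$.

\medskip\noindent\emph{Step 1: the parameters and the clusters.}
Along a subsequence, the limit
\[
N(D)=\lim_{n\to\infty}\sum_{i\in J}p_i\,|\{j\in J:j\sim_Di\}|
\]
exists for every $D\in\N$. It is non-decreasing in $D$ and bounded by Lemma \ref{lem:relation}(b). We now choose four parameters, in this order.
\begin{itemize}
\item Choose $D\in\N$ with $N(D')-N(D)<\varepsilon$ for all $D'\ge D$.
\item Choose $R\ge\max\{D,1,R_0(\delta)\}$ so large that \eqref{eq:bad} and \eqref{eq:info} below hold. The constants there do not depend on $R$ or on the next two choices.
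\item Choose $L\ge R$ such that, with probability at least $9/10$, $i\in\cE_R$ and $j\sim_Di$ imply $j\in\cE_L$. By Lemma \ref{lem:relation}(a),(b), the probability of failure is at most $m_0C_RL^{-2}\,\E|\cE_R|$, so this is possible.
\item Choose an integer $D'\ge D$ which is large enough for Lemma \ref{lem:relation}(c) and Lemma \ref{lem:key}.
\end{itemize}
Remove from $J$ every $i$ for which some $j\in J$ satisfies $j\sim_{D'}i$ but not $j\sim_Di$, and call the remaining set $J_0$. By the choice of $D$,
\[
\sum_{j\notin J_0}p_j\le2\varepsilon.
\]
On $J_0$ the relations $\sim_D$ and $\sim_{D'}$ coincide, so they define an equivalence relation. Its classes have at most $m_0$ elements and are called \emph{clusters}. In each cluster $K$ fix an element $i_K$, and define the height and the shape of $K$ by
\[
\xi_K=Y_{i_K}-t\qquad\text{and}\qquad\gamma_K=(Y_j-Y_{i_K})_{j\in K\setminus\{i_K\}}.
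\]

\medskip\noindent\emph{Step 2: a noisy observation.}
Given $Y$, mark each cluster $K$ independently with probability $\chi(\xi_K)$. Let $I$ be the set of marked clusters. For $K\in I$ let $z_K$ be the sum of $\gamma_K$ and an independent centered Gaussian vector with covariance $R\cdot{\rm Id}$. The observation is $\omega=(I,z)$, where $z=(z_K)_{K\in I}$.

Let $\psi_K(\gamma_K)=\min\{R/4,\max_{j\in K}(Y_j-Y_{i_K})\}$. This is a $1$-Lipschitz function of $\gamma_K$ with values in $[0,R/4]$. Put
\[
M^*=\max_{K\in I}\big(\xi_K+\psi_K(\gamma_K)\big),
\]
with $M^*=-\infty$ if $I=\emptyset$. Clearly $M^*\le M$. On the event $\Omega=\{M\ge0,\ M^*\ne M\}$ there is an index $j$ with $Y_j\ge t$ of one of three kinds: $j\notin J_0$; or $j\in K$ and $Y_j-Y_{i_K}>R/4$; or $j\in K$, $\xi_K\ge-R/4$ and $K$ is not marked. By Lemma \ref{lem:relation}(a) and \eqref{eq:chi},
\begin{equation}\label{eq:bad}
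\Pro[\Omega]\le2\varepsilon+C\big(C_DR^{-2}+e^{-R/4}\big)\le3\varepsilon.
\end{equation}

Next we show that $\omega$ hardly affects the probability of any fixed event $H$ determined by $Y$. Let $g(\omega)=\Pro[H\,|\,\omega]$ and $f(y)=\E[g(\omega)\,|\,Y=y]$. The likelihood of $\omega$ is continuously differentiable in $y$, and its derivative vanishes where the likelihood does. Its logarithmic derivative in a direction $v$ is a sum of independent centered terms, one for each cluster. By \eqref{eq:chi}, the variance of this sum is at most
\[
\sum_K\Big(\frac4Rv_{i_K}^2+\frac1R\sum_{j\in K}(v_j-v_{i_K})^2\Big)\le\frac{4+2m_0}R\,|v|^2.
\]
The Cauchy--Schwarz inequality gives $|\nabla f(y)|^2\le CR^{-1}\Var(g\,|\,Y=y)$. Hence $\Var f(Y)\le CR^{-1}\Var g$ by Lemma \ref{lem:kls}. Since $\Var g=\Cov(\mathbf 1_H,f(Y))\le(\Var f(Y))^{1/2}$, we conclude that
\begin{equation}\label{eq:info}
\Var\Pro[H\,|\,\omega]\le C/R\le\varepsilon^2/30.
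\end{equation}

\medskip\noindent\emph{Step 3: moving one cluster to the origin.}
For a value $I$ of the marked set, let $Q(I)>0$ be its probability, and put $w_I=\prod_{K\notin I}(1-\chi(\xi_K))$. Define a finite measure by
\[
\sigma_I(A)=Q(I)^{-1}\,\E\big[w_I\,\mathbf 1\{(\xi_K,\gamma_K)_{K\in I}\in A\}\big].
\]
It is log-concave, because $w_I$ is a log-concave function of $Y$. For $K\in I$, let $e_K$ be the unit vector in the direction of $\xi_K$, and let $B_K$ be the closed $\ell_\infty$-ball of radius $2\sqrt t$ around $-te_K$. We claim that, with probability at least $7/10-o(1)$, the marked set satisfies
\begin{equation}\label{eq:far}
\sigma_I(B_K)\ge e^{t-2\sqrt t}\qquad\text{for all }K\in I.
\end{equation}

Let $V_I$ be the union of the clusters in $I$, and fix $k$ with $\Pro[|\cE_L|>k]\le1/10$. With probability at least $7/10-o(1)$, the conclusion of Lemma \ref{lem:key} holds, $V_I\subset\cE_L$, $|\cE_L|\le k$, and $f_L\le\log t$. At a further cost of $O(1/t)$ in probability we may assume that
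\[
p(V_I)\ge Q(I)/t\qquad\text{and}\qquad\Pro[A_S,\ f_L\le\log t]\ge p(S)/t\quad\text{for all }S\subset\cE_L.
\]
To see this, sum the left-hand sides over those $I$, and those $S$ with $|S|\le k$, which violate the inequalities, and use $\sum_IQ(I)=1$ and \eqref{eq:factorial}.

Now let $K\in I$ and $S=V_I\setminus K$. Lemma \ref{lem:key} applies to $S$ and every $j\in K$. On the one hand, it gives
\[
Q(I)\le t\,p(Si_K)\le te^{-t+\sqrt t}p(S).
\]
On the other hand, together with \eqref{eq:psi1}, it shows that the event
\[
A_S\cap\{f_L\le\log t\}\cap\Big\{\max_{j\in K}|Y_j|\le\sqrt t\Big\}
\]
has probability at least $(t^{-1}-Ce^{-c\sqrt t})p(S)$. On this event the vector of heights and shapes lies in $B_K$, and $w_I\ge\exp(-f_L^2/R)\ge\exp(-\log^2t)$. This proves \eqref{eq:far}.

\medskip\noindent\emph{Step 4: passage to the limit.}
Put
\[
\Theta=\sum_{K\in I}\Big(\xi_K^2+|\gamma_K|^2+|z_K|^2+\frac1{\chi(\xi_K)}\Big).
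\]
Only clusters with $i_K\in\cE_R$ can be marked. So Lemma \ref{lem:relation}(a), applied with $R$ in place of $D$, shows that $\E\Theta$ is bounded in $n$. By Markov's and Chebyshev's inequalities, \eqref{eq:bad} and \eqref{eq:info}, each of the following three conditions fails with probability at most $1/10$:
\begin{gather}
\E[\Theta\,|\,\omega]\le C,\qquad\qquad\Pro[\Omega\,|\,\omega]\le30\varepsilon,\label{eq:good1}\\
\big|\Pro[M\le y\,|\,\omega]-\Pro[M\le y]\big|\le\varepsilon\quad\text{for all }y\in\{y_0,y_1,\bar y+2\delta\}.\label{eq:good2}
\end{gather}
Hence, for every large $n$, we can select one outcome $\omega_n=(I_n,z_n)$ satisfying \eqref{eq:far}, \eqref{eq:good1} and \eqref{eq:good2}.

By \eqref{eq:good1}, $|I_n|$ and $|z_n|$ are bounded. Along a subsequence, the number $m$ of marked clusters and their sizes are constant, and $z_n\to z$. Let $\rho_n$ be the conditional law, given $\omega_n$, of the heights $x\in\R^m$ and the shapes $g$ of the marked clusters. By Bayes' formula,
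\[
{\rm d}\rho_n=e^{-|g-z_n|^2/(2R)}\prod_{k=1}^m\chi(x_k)\,{\rm d}\sigma_n,
\]
where $\sigma_n$ is a multiple of $\sigma_{I_n}$. The multiplier is at least one, because $\int\prod_k\chi(x_k)\,{\rm d}\sigma_{I_n}=1$. Thus $\sigma_n$ also satisfies \eqref{eq:far}.

By \eqref{eq:good1} again, a subsequence of $(\rho_n)$ converges weakly to a probability measure $\rho$ that is concentrated on the open set $O=\{x_k>-R\text{ for all }k\}$. Then $\sigma_n$ converges vaguely on $O$ to a log-concave measure $\sigma$, and
\[
{\rm d}\rho=e^{-|g-z|^2/(2R)}\prod_{k=1}^m\chi(x_k)\,{\rm d}\sigma.
\]

Let $A\subset O$ be compact and let $s>0$ be such that $A-se_k\subset O$. Write $A^\eta$ for the open $\eta$-neighborhood of $A$. For large $n$ we have
\[
\Big(1-\frac st\Big)A^\eta+\frac stB_k\subset(A-se_k)^{2\eta}.
\]
So log-concavity and \eqref{eq:far} give
\[
\sigma_n\big((A-se_k)^{2\eta}\big)\ge\sigma_n(A^\eta)^{1-s/t}\,e^{s-2s/\sqrt t}.
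\]
Letting $n\to\infty$ and then $\eta\to0$, we obtain
\begin{equation}\label{eq:monotone}
\sigma(A-se_k)\ge e^s\sigma(A).
\end{equation}
In particular, the affine hull of the support of $\sigma$ has the form $\R^m\times\cG$. By Borell's theorem, $\sigma$ has a density $\exp(-W(x,g)-\sum_kx_k)$ there, with $W$ convex. We take $W=\infty$ outside the relative interior of the support. Then \eqref{eq:monotone} says that $W$ is non-decreasing in each $x_k$. Thus $\rho$ is of the form \eqref{eq:density}.

\medskip\noindent\emph{Step 5: conclusion.}
For $y\ge0$ we have $\{M\le y\}\subset\{M^*\le y\}\subset\{M\le y\}\cup\Omega$. Since $M^*$ is a continuous function of $(x,g)$, weak convergence together with \eqref{eq:good1} and \eqref{eq:good2} yields
\[
\rho(M^*\le y_i)\ge F(y_i)-\varepsilon\quad(i=0,1)\qquad\text{and}\qquad\rho(M^*\le\bar y+\delta)\le F(\bar y+2\delta)+31\varepsilon.
\]
By Proposition \ref{prop:PL}, whose conclusion is trivial if $m=0$,
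\[
\big(F(\bar y+2\delta)+31\varepsilon\big)^2\ge(F(y_0)-\varepsilon)_+(F(y_1)-\varepsilon)_+.
\]
Letting $\varepsilon,\delta\to0$ proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of the comparison with the Gumbel law}

\begin{proof}[Proof of Theorem \ref{thm:sidak}]
Distribution functions are monotone, and that of $G$ is continuous. It therefore suffices to fix $x\in\R$, put $t=\log n-1+x$, and show that $\Pro[\|X\|_\infty\le t]\ge\exp(-e^{-x})-o(1)$, uniformly in $X$. We impose the constraints $|X_i|\le t$ one at a time, in a suitable order.

Let $p_*=\frac12\exp(-e^{-x})$. Suppose that the event $A$ defined by the constraints imposed so far satisfies $\Pro[A]\ge p_*$, and that more than $\sqrt n$ indices remain. By isotropy, $|\E[X\,|\,A]|^2\le1/p_*$. So at least $\sqrt n/2$ of the remaining indices satisfy $|\E[X_i\,|\,A]|\le1/\log n$. By \eqref{eq:second}, one of these also satisfies $\E[X_i^2\,|\,A]^{1/2}\le1+Cn^{-1/4}$. Conditionally on $A$ the variable $X_i$ is log-concave, so Lemma \ref{lem:tail} gives
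\[
\Pro[|X_i|>t\,|\,A]\le(1+o(1))\exp\Big(-1-\frac{t-1/\log n}{1+Cn^{-1/4}}\Big)=(1+o(1))\frac{e^{-x}}n.
\]
Here $o(1)$ depends only on $n$ and $x$. We impose this constraint next.

By induction, the probability of the current event never falls below $(1-(1+o(1))e^{-x}/n)^n$, which exceeds $p_*$ for large $n$. So the procedure continues until at most $\sqrt n$ indices remain. By Lemma \ref{lem:tail}, the probability that one of these violates its constraint is $O(n^{-1/2})$.
\end{proof}

\subsection{Proof of the classification}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly (ii) implies (i). Assume (i). By \eqref{eq:psi1}, the vectors $Y^{(n)}=(X_n,-X_n)$ satisfy the assumptions of Theorem \ref{thm:convex}, so $F=F_\Psi$ with $\Psi\in\cC$. If $\kappa<\infty$, Theorem \ref{thm:sidak} gives $F(x)\ge\exp(-\kappa e^{-x})$, that is, $\Psi(u)\le\kappa u$. This proves (iii).

Now assume (iii). By a diagonal argument, the set of distributions satisfying (ii) is closed under weak convergence. The slopes of $\Psi$ are at most $\kappa$, and $\Psi$ is the supremum of its affine minorants. Hence it suffices to treat
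\[
\Psi(u)=\sum_{k=1}^\ell w_k(u-a_k)_+,\qquad w_k>0,\quad a_k\ge0,\quad\sum_{k=1}^\ell w_k<\kappa.
\]

Consider a single term $w(u-a)_+$. Let $m=\lfloor we^{1+b_n}\rfloor$, which tends to infinity, and let $V=mZ_m$. By \eqref{eq:simplex},
\[
\Pro[\|V\|_\infty\le b_n+x]\to\exp(-we^{-x}).
\]
Let $V'$ be $V$ conditioned on $\|V\|_\infty\le b_n-\log a$, with no condition if $a=0$. The probability of this event tends to $e^{-wa}>0$, and
\[
\Pro[\|V'\|_\infty\le b_n+x]\to\exp\big(-w(e^{-x}-a)_+\big).
\]

The vector $V'$ is uniformly distributed in a permutation invariant polytope in the hyperplane $\{\sum_iv_i=0\}$. It is therefore centered, with covariance $s^2\,{\rm Id}$ on this hyperplane for some $s>0$. We have $\E|V|^2=m(m-1)/(m+1)$, and $\Var|V|^2\le Cm$ by Lemma \ref{lem:kls}. Hence $\E|V'|^2=m+O(\sqrt m)$ and $s=1+O(m^{-1/2})$.

The map
\[
v\mapsto\Big(v_i+\frac{v_m}{\sqrt m-1}\Big)_{i<m}
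\]
is an isometry from the hyperplane onto $\R^{m-1}$. It sends $V'/s$ to a uniform random point of an isotropic convex body. Both $V'_m$ and $\|V'\|_\infty-\log m$ are bounded in probability. So the maximum norm of this point differs from $\|V'\|_\infty$ by a quantity that tends to zero in probability.

Take the product of the $\ell$ bodies obtained in this way. Since $\sum_kw_k<\kappa$, its dimension is at most $n$ for large $n$. Fill the remaining dimensions with copies of $[-\sqrt3,\sqrt3]$, which do not affect the limit because $b_n\to\infty$. The result is an isotropic convex body in $\R^n$. By the independence of the factors, its limit law is $F_\Psi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:variance}]
For $\Psi\in\cC$ and $v>0$ let $\Psi^{-1}(v)=\sup\{u:\Psi(u)\le v\}$. This function is positive, non-decreasing and concave, so $\Psi^{-1}(v)/v$ is non-increasing. Hence $T(y)=-\log\Psi^{-1}(e^{-y})$ is non-decreasing and $1$-Lipschitz. As $e^{-G}$ is standard exponential, $T(G)$ has distribution function $F_\Psi$. With an independent copy $G'$ of $G$,
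\[
\Var T(G)=\tfrac12\E(T(G)-T(G'))^2\le\Var G=\pi^2/6,
\]
and equality holds if and only if $T$ is a translation.

Now let $b_n=\E\|X_n\|_\infty\to\infty$. By \eqref{eq:conc}, the variables $\|X_n\|_\infty-b_n$ are tight, and all their moments converge along weakly convergent subsequences. By Theorem \ref{thm:convex}, every limit is a centered law of the form $F_\Psi$. The assertions on the variance follow. The bound is attained by the simplices from the previous proof, with $a=0$.
\end{proof}

\section{Comparison with $\ell_p^n$-balls and symmetric bodies}\label{sec:comparison}

For a uniform random point $U_m$ in the crosspolytope, the unit ball of $\ell_1^m$, it is shown in \cite[Theorem 1.1(c)]{KPT2019} that $m\|U_m\|_\infty-\log m$ converges in distribution to $G$. This looks just like \eqref{eq:simplex}. However, the asymptotically isotropic vector is now $mU_m/\sqrt2$, so its fluctuations are smaller by a factor $\sqrt2$. Among symmetric bodies they are extremal.

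\begin{thm}\label{thm:symmetric}
Let $b_n\to\infty$ and assume that $ne^{-\sqrt2b_n}\to\kappa\in[0,\infty]$. The limit distributions of $\|X_n\|_\infty-b_n$, for origin-symmetric isotropic log-concave vectors $X_n$ in $\R^n$, are exactly
\[
x\mapsto\exp\big(-\Psi(e^{-\sqrt2x})\big),\qquad\Psi\in\cC,\quad\Psi(u)\le\kappa u\text{ for all }u>0.
\]
All of them occur for uniform distributions on symmetric isotropic convex bodies. Moreover, symmetric isotropic log-concave vectors with $\E\|X_n\|_\infty\to\infty$ satisfy
\[
\limsup_{n\to\infty}\Var\|X_n\|_\infty\le\frac{\pi^2}{12},
\]
with equality for crosspolytopes.
\end{thm}

\begin{proof}
By the symmetric case of Lemma \ref{lem:tail}, Theorem \ref{thm:convex} applies to $\sqrt2(X_n,-X_n)$. This gives the form of the limit and, as in Corollary \ref{cor:variance}, the variance bound.

The conditioning in the proof of Theorem \ref{thm:sidak} preserves symmetry. Run with $t=(\log n+x)/\sqrt2$, that proof yields $\Pro[\|X_n\|_\infty\le t]\ge\exp(-e^{-x})-o(1)$. Hence $\Psi(u)\le\kappa u$.

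For the converse, repeat the construction in the proof of Theorem \ref{thm:main} with $m=\lfloor we^{\sqrt2b_n}\rfloor$ and $V=mU_m/\sqrt2$. The conditioned vector $V'$ is invariant under signed permutations of the coordinates, and $\E|V|^2=m+O(1)$. So $V'$ becomes isotropic in $\R^m$ after multiplication by $1+O(m^{-1/2})$, and no change of basis is needed.
\end{proof}

\begin{rmk}
For $1<p<\infty$, the Gumbel fluctuations of isotropic $\ell_p^n$-balls in \cite{KPT2019} occur on the scale $(\log n)^{1/p-1}$. Their limit in Theorem \ref{thm:main} is thus a point mass. One may ask more generally for the limits of $(\|X_n\|_\infty-b_n)/a_n$ with $a_n>0$. If $a_n\to\infty$, they are degenerate by \eqref{eq:conc}. If $a_n\to0$, the limit $F$ is log-concave by Pr\'ekopa's theorem, and there is no further restriction. Indeed, if $H=-\log F$ is convex, then $\Psi_a(u)=H((1-u)/a)-H(1/a)$ belongs to $\cC$ for small $a>0$, and $F_{\Psi_a}(a\,\cdot)\to F$ weakly as $a\to0$. Theorem \ref{thm:main} with $b_n=\frac12\log n$ and a diagonal argument produce isotropic bodies with limit $F$, for a suitable sequence $a_n\to0$.
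\end{rmk}

\begin{rmk}
The assumption $b_n\to\infty$ is used throughout, and the compactness argument in the proof of Theorem \ref{thm:convex} gives no rate of convergence. In particular, we do not know whether $\Var\|X\|_\infty\le\pi^2/6$ holds for every isotropic log-concave vector in every dimension.
\end{rmk}

\end{document}
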